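# Real-Time Adversarial Perturbations of Almost Optimal Size for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—An attacker acting in real time must perturb each sample of a sequence before seeing the next one. We bound the cost of this restriction. Let the input consist of $n$ samples of a log-concave signal with bounded covariance and otherwise arbitrary dependence across time, observed in a fixed amount of white Gaussian noise. For every classifier, and any two classes whose probabilities are bounded below, an explicit feedback law moves almost every input of the first class into the second. The expected Euclidean norm of the perturbation is $n^{o(1)}$, whereas the input fluctuates on the scale $\sqrt n$. The perturbed inputs have exactly the distribution of natural inputs of the second class. The proof establishes a causal form of the Kannan–Lovász–Simonovits inequality for log-concave, log-smooth laws, up to a subpolynomial factor. Examples show that a factor $\log n$ is unavoidable, and that the loss can be polynomial without log-concavity.

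*Index Terms*—Adversarial examples, Recurrent neural network, Causal transport, Log-concave measures.

## I. Introduction

Attacks on streaming data differ from attacks on images because the future of the input is unknown. Deka, Stipanović and Tomlin [1] treated such attacks on recurrent neural networks (RNNs) as feedback controllers. They asked when adversarial perturbations are guaranteed to exist, and how conservative a real-time disturbance is compared with one computed from the whole sequence. Their theorems give divergence of hidden states under an expansion condition on the network. The change of label and the comparison with optimal disturbances were studied experimentally.

For an offline attacker, concentration of measure gives existence for every classifier [2]. The recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [3] extends this to all log-concave inputs: a perturbation as small as one standard deviation in a single direction suffices, regardless of the dimension.

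Much less is known in real time. Online attacks on independent samples were developed in [4], [5]. Beigi, Etesami, Mahmoody and Najafi [6] obtained dimension-free online attacks on Gaussian inputs from Talagrand's triangular transport [7]. Causal transport bounds are also known for uniformly log-concave laws [8] and contracting Markov chains [9]. Each of these hypotheses controls how an early perturbation propagates to later samples, and the KLS inequality gives no such control. For general log-concave laws, the midpoint and thin-shell method of Eldan and Klartag [10] stops at the scale $n^{1/4}$.

This paper makes three contributions.

- We prove that real-time perturbations of norm $n^{o(1)}$ exist for every classifier on log-concave, log-smooth inputs (Theorem 2 and Corollary 1). We assume no independence, mixing, stationarity or uniform convexity, and nothing about the network.
- We prove the underlying causal Poincaré inequality (Theorem 1). Its main ingredients are an induction over time scales and a bound on the covariance of the future given the past.
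- We show that the real-time bound cannot be dimension-free, and that offline concentration alone does not imply it.

Section II describes the inputs and Section III the attack. Section IV contains the analysis, and Section V gives the lower bounds.

## II. Sequence classification with dependent inputs

Consider an RNN

$$h(t+1)=\hat f(h(t),x(t)),\qquad t=0,\dots,T-1, \tag{1}$$

with a fixed initial state, inputs $x(t)\in\mathbb R^m$, and a label computed from $h(T)$. List the $n=mT\ge3$ scalar samples in order of arrival as $x=(x_1,\dots,x_n)$. We use only the fact that the inputs receiving a given label form a Borel set.

*Assumption 1:* The input law $\mu$ has density $e^{-U}$, where $U$ is convex and $\nabla U$ is $\beta$-Lipschitz. Its covariance is at most $\sigma^2I$.

*Remarks on Assumption 1:* Let $S$ be any log-concave random vector, and add independent noise $N(0,\eta^2I)$. The assumption then holds with $\beta=\eta^{-2}$ and $\sigma^2=\|\operatorname{Cov}S\|+\eta^2$, so $\beta\sigma^2$ is one plus the peak signal-to-noise ratio. For instance, $S$ may be the output of a linear time-varying system driven by uniform or Laplace noise, conditioned on convex constraints on the whole trajectory. The Cramér–Rao inequality always gives $\beta\sigma^2\ge1$.

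The letters $C,c$ denote positive universal constants. Put

$$\ell=\log(e\beta\sigma^2\log n),\qquad K=\exp\!\big(C(\log n)^{3/4}\ell^{1/4}\big). \tag{2}$$

Then $K=n^{o(1)}$ whenever $\beta\sigma^2=n^{o(1)}$. The constant in $K$ may increase from line to line.

## III. Perturbing the inputs in real time

A real-time attack outputs $\tilde x=x+d$, where $d_k$ depends only on $x_{\le k}$ and possibly on independent randomness. Given absolutely continuous laws $\nu_0,\nu_1$, let $F_k^i(\cdot\mid x_{<k})$ be the conditional distribution function of the $k$th sample under $\nu_i$. We use the feedback law

$$\tilde x_k=(F_k^1)^{-1}\Big(F_k^0(x_k\mid x_{<k})\ \Big|\ \tilde x_{<k}\Big). \tag{3}$$

This is the Knothe–Rosenblatt map $\mathcal T_{\nu_0,\nu_1}$, also used in [6]. It sends $\nu_0$ exactly to $\nu_1$.

If $\nu_1=\mu(\cdot\mid A)$, its $k$th conditional density is that of $\mu$, reweighted by the conditional probability of ending in $A$. This probability takes the place of the Lyapunov-like function in [1].

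The difficulty is the stability of (3). Changing one sample changes the conditional laws of all later samples. The controller must correct those samples, and each correction creates further ones. We have to show that this cascade stays small.

## IV. Existence of small causal disturbances

Until the proof of Theorem 2, we rescale so that $\beta=1$ and assume $\log n\ge C_0\ell$ for a large universal $C_0$. Fixed powers of $\sigma$ and $\log n$ can then be absorbed into $K$.

Let $\mathcal P$ be the class of smooth functions that, together with all their derivatives, have polynomial growth. We also assume for now that $\mu$ is *regular*, meaning that $U\in\mathcal P$ and $\varepsilon I\preceq\nabla^2U\preceq I$ for some $\varepsilon>0$. No estimate will depend on $\varepsilon$. We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm of the Euclidean or Hilbert–Schmidt length.

Besides the classical inequalities of Prékopa, Brascamp–Lieb and Borell, we use two facts about a log-concave law $\pi$. The KLS theorem [3, Theorem 1.1] is the scalar case $p=2$ of

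$$\|g-\mathbb E_\pi g\|_{L^p(\pi)}\le C\|\operatorname{Cov}\pi\|^{1/2}\|\nabla g\|_{L^p(\pi)},\qquad 1\le p\le2. \tag{4}$$

The other exponents follow from the equivalence of these inequalities for log-concave laws [11]. The inequality extends to vector-valued $g$ by averaging over Gaussian projections.

Next, suppose $\pi=e^{-W}$ is regular up to a linear change of coordinates, and $\psi\in\mathcal P$ has mean zero. Solving the Poisson equation and applying Bochner's formula [12] gives a gradient field $z\in H^1(\pi)$ such that

$$\mathbb E_\pi[\psi g]=\mathbb E_\pi[z\cdot\nabla g]\quad(g\in\mathcal P),\qquad
\mathbb E_\pi\big[\nabla^2W(z,z)+|\nabla z|^2\big]=\mathbb E_\pi\psi^2. \tag{5}$$

By (4), this field satisfies $\mathbb E_\pi|z|^2\le C\|\operatorname{Cov}\pi\|\,\mathbb E_\pi\psi^2$.

### A. Causal vector fields

Write $\mathbb E_k,\operatorname{Var}_k,\operatorname{Cov}_k$ for conditioning on $x_{\le k}$. Let $e^{-U_k}$ be the density of $x_{\le k}$, and put $P=\nabla U$. For $j\le k$,

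$$\partial_j\mathbb E_kg=\mathbb E_k\partial_jg-\operatorname{Cov}_k(g,P_j),\qquad \partial_jU_k=\mathbb E_kP_j. \tag{6}$$

Conditional moments grow polynomially in $x_{\le k}$ by regularity, so $\mathbb E_k$ preserves $\mathcal P$.

Split $x=(y,w)$ into the past $y=x_{\le k}$ and the future $w=x_{>k}$. By (6), $\nabla^2U_k=\mathbb E_k\nabla_y^2U-\operatorname{Cov}_k(P_y)$. Prékopa's theorem and integration by parts in $w$ show that each marginal is regular and that

$$\operatorname{Cov}_k(P_y)\preceq I,\qquad \operatorname{Cov}_k(P_w)\preceq I,\qquad \operatorname{Cov}_k(w,P_w)=I. \tag{7}$$

A field $u$ on $\mathbb R^l$ is *causal* if $u_i$ depends only on $x_{\le i}$. It is *supported in* $(k,l]$ if also $u_i=0$ for $i\le k$. Components belong to $\mathcal P$ unless stated otherwise. Define

$$\mathcal D_lu=u\cdot\nabla U_l-\operatorname{div}u,\qquad \mathcal D=\mathcal D_n.$$

Thus $\mathbb E[g\,\mathcal D_lu]=\mathbb E[u\cdot\nabla g]$, and $\mathcal D_lu$ is the first-order relative change of density under the perturbation $u$. Differentiation gives

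$$\partial_j\mathcal D_lu=(\nabla^2U_l\,u)_j+\mathcal D_l(\partial_ju). \tag{8}$$

Multiply by $u_j$, sum and integrate. Since the Jacobian of a causal field is triangular,

$$\mathbb E(\mathcal D_lu)^2=\mathbb E\,\nabla^2U_l(u,u)+\sum_i\mathbb E(\partial_iu_i)^2. \tag{9}$$

In particular, $\|\nabla^2U_l\,u\|_2\le\|\mathcal D_lu\|_2$. Causality also gives

$$\mathbb E_k\mathcal Du=\mathcal D_ku_{\le k},\qquad
\mathbb E_k[u\cdot\nabla g]=u\cdot\nabla\mathbb E_kg+\operatorname{Cov}_k(\mathcal Du,g). \tag{10}$$

To check these identities, test $\mathcal Du$ against $\chi(y)$ and against $\chi(y)(g-\mathbb E_kg)$, noting that $u\cdot\nabla\chi$ depends only on $y$.

Let $p_k=e^{U_{k-1}-U_k}$ and $F_k$ be the conditional density and distribution function of $x_k$, regarded as functions of $x_{\le k}$.

*Proposition 1:* The relations $a_k=(u\cdot\nabla F_k)/p_k$ define a bijection $u=La$ of causal fields, where $L(x)$ is lower triangular with unit diagonal. Under this bijection,

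$$\mathcal D_lu=\sum_{k\le l}\big(a_k\partial_kU_k-\partial_ka_k\big). \tag{11}$$

Every $f(x_{\le l})\in\mathcal P$ with $\mathbb E_kf=0$ equals $\mathcal D_lu$ for some causal field supported in $(k,l]$.

**Proof** For $g(x_{\le k})\in\mathcal P$ with $\mathbb E_{k-1}g=0$, set

$$\mathcal S_kg(x)=\int_0^\infty g(x+re_k)\,e^{U_k(x)-U_k(x+re_k)}\,dr .$$

This also equals minus the integral over $r<0$. At each $x$, the exponent is at most $-\varepsilon r^2/2$ on one of the two half-lines. Differentiating the corresponding integral shows that $\mathcal S_kg\in\mathcal P$. Moreover, $-\partial_k(p_k\mathcal S_kg)=p_kg$.

For $j<k$ we have $\partial_jF_k/p_k=-\mathcal S_k(\partial_j\log p_k)\in\mathcal P$, which gives the bijection. Causality implies

$$-\partial_k(p_ka_k)/p_k=-\partial_ku_k-u\cdot\nabla\log p_k.$$

Summing over $k$ gives (11). For the last assertion, take $a_i=\mathcal S_i(\mathbb E_if-\mathbb E_{i-1}f)$. $\square$

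### B. Bounding the influence of the past on the future

Put $\rho_k=\max\{1,\|\operatorname{Cov}_k(x)\|^{1/2}\}$. The conditional variance in a fixed unit direction has mean at most $\sigma^2$. The next proposition controls the worst direction, which may depend on the past.

*Proposition 2:* For every $k$ and every integer $2\le q\le\log n$,
$$\|\rho_k\|_q\le n^{1/q}e^{Cq\ell}.$$

The proof is in the Appendix. The following strict form of Prékopa's theorem uses the variational method of Ball, Barthe and Naor [13].

*Proposition 3:* Fix $y=x_{\le k}$ and $a\in\mathbb R^k$, and let $\xi=(a,-\operatorname{Cov}_k(w,P_y\cdot a))$. Then
$$\operatorname{Var}_k(P\cdot\xi)\le C\rho_k^2\,\nabla^2U_k(a,a).$$

**Proof** Let $\psi=P\cdot\xi-\mathbb E_k(P\cdot\xi)$. By (7), $\mathbb E_k[\psi w]=0$. Differentiating $U_k(y+sa)=-\log\int e^{-U((y,w)+s\xi)}dw$ twice gives

$$\nabla^2U_k(a,a)=\mathbb E_k\nabla^2U(\xi,\xi)-\mathbb E_k\psi^2. \tag{12}$$

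Apply (5) to the conditional law of $w$, and extend $z$ by zero in the past coordinates. Then $\mathbb E_kz=0$, so (4) gives
$$\mathbb E_k\nabla^2U(z,z)\le\mathbb E_k|z|^2\le C\rho_k^2\,\mathbb E_k|\nabla_wz|^2.$$
With $\theta=1/(C\rho_k^2)$, the second identity in (5) yields $(1+\theta)\mathbb E_k\nabla^2U(z,z)\le\mathbb E_k\psi^2$. The first yields $\mathbb E_k\psi^2=\mathbb E_k\nabla^2U(\xi,z)$. By Cauchy–Schwarz,
$$(1+\theta)\mathbb E_k\psi^2\le\mathbb E_k\nabla^2U(\xi,\xi).$$
Substituting into (12) proves the claim. $\square$

*Proposition 4:* Let $k_0<\dots<k_B=n$ and $I_b=(k_{b-1},k_b]$. Suppose $t_b\in L^2(\mu;\mathbb R^{I_b})$ depends only on $x_{\le k_b}$. Then
$$\Big\|\sum_bt_b\cdot(P_{I_b}-\mathbb E_{k_b}P_{I_b})\Big\|_2\le\lceil\log_2B\rceil\,\|t\|_2.$$

**Proof** We use the Rademacher–Menshov decomposition. The sum equals
$$\sum_{b<b'}(\mathbb E_{k_{b'}}-\mathbb E_{k_{b'-1}})(t_b\cdot P_{I_b}).$$
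Group the pairs $b<b'$ by the smallest dyadic interval containing both. By (7), applied at the midpoint, the contribution of one interval has squared norm at most $\sum\|t_b\|_2^2$, summed over its left half. Intervals of equal length involve disjoint sets of martingale increments, so their contributions are orthogonal. Each of the $\lceil\log_2B\rceil$ lengths therefore contributes at most $\|t\|_2$. $\square$

### C. Induction over time scales

We now bound a causal field by the change of density it produces. Choose

$$q=\lfloor\sqrt{\log n/\ell}\rfloor,\qquad M=\lfloor\sqrt q\rfloor,\qquad B=\lceil n^{1/M}\rceil,\qquad R=\max_k\|\rho_k\|_q.$$

For $0\le j\le M$, define $s_j$ by $1/s_j=1/2+(2j+1)/q$. If $C_0$ is large, all these exponents lie in $[3/2,2]$. Let $\kappa_j$ be the least constant such that

$$\|u\|_{s_j}\le\kappa_j\|\mathcal D_lu\|_2$$

for all causal fields supported in an interval $(k,l]$ of length at most $B^j$.

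For an interval $\{l\}$, put $f=\mathcal D_lu$. Then $\mathbb E_{l-1}u_l=\operatorname{Cov}_{l-1}(f,x_l)$ by (10), and $\|\partial_lu_l\|_2\le\|f\|_2$ by (9). Hence (4) gives $\|u_l/\rho_{l-1}\|_2\le C\|f\|_2$. By Hölder's inequality, $\kappa_0\le CR$.

*Proposition 5:* For $0\le j<M$,

$$\kappa_{j+1}\le CB^{(2j+3)/q}R^2\big(\kappa_j\log n+\sqrt B\big). \tag{13}$$

The term $\sqrt B$ is added to $\kappa_j\log n$ and does not multiply it. This is what makes the final bound subpolynomial.

**Proof** Let $u$ be supported in $(k,l]$, of length at most $B^{j+1}$. Passing to the marginal on $x_{\le l}$ can only decrease the $\rho_i$, so we may take $l=n$. Put $f=\mathcal Du$ and normalize $\|f\|_2\le1$.

Divide $(k,l]$ into at most $B$ blocks $I_b=(k_{b-1},k_b]$ of length at most $B^j$, with $k_0=k$. In this proof, the subscript $k_b$ on $\mathbb E,\operatorname{Var},\operatorname{Cov},U,\mathcal D,\rho$ is abbreviated to $b$. Define

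$$\xi_b=\mathbb E_bu,\qquad \Delta_b=\xi_b-\xi_{b-1},\qquad r_b=u_{I_b}-\mathbb E_{b-1}u_{I_b}.$$

*Step 1: Reduction to the fluctuation within one block.* Split $x=(y,w)$ at $k_b$. Equations (6) and (10), with $g=w$, give

$$\xi_b=\big(u_y,\ \operatorname{Cov}_b(w,f-P_y\cdot u_y)\big). \tag{14}$$

For $b=0$ we have $u_y=0$, so $\|\xi_0\|_{s_{j+1}}\le R$. Proposition 3 and (7) imply
$$\operatorname{Var}_b(P\cdot\xi_b)\le C\rho_b^2\big(\nabla^2U_b(u_y,u_y)+\mathbb E_bf^2\big).$$
By (9) and (10), the expression in parentheses has expectation at most $2$. Thus

$$\mathbb E\big[\rho_b^{-2}\operatorname{Var}_b(P\cdot\xi_b)\big]\le C. \tag{15}$$

The vector $\Delta_b$ vanishes before $I_b$ and equals $r_b$ on $I_b$. By (7) and (14), its remaining coordinates are
$$\operatorname{Cov}_b\big(w,\ f-P\cdot\xi_{b-1}-P_{I_b}\cdot r_b\big).$$
It follows that
$$|\Delta_b|\le\rho_b\Big(2|r_b|+(\mathbb E_bf^2)^{1/2}+\operatorname{Var}_b(P\cdot\xi_{b-1})^{1/2}\Big).$$
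Use $\mathbb E_{b-1}\operatorname{Var}_b\le\operatorname{Var}_{b-1}$, then (15) at $b-1$, and then Hölder's inequality with $1/s_{j+1}=1/s_j+2/q$. We obtain

$$\|\Delta_b\|_{s_{j+1}}\le CR^2\big(1+\|r_b/\rho_{b-1}\|_{s_j}\big). \tag{16}$$

*Step 2: Differentiation within the block.* Let $f_b=\mathbb E_bf-\mathbb E_{b-1}f$. Proposition 1 gives a causal field $e$ supported in $I_b$ with $\mathcal D_be=f_b$. It satisfies
$$\|e\|_{s_j}\le\kappa_j\|f_b\|_2,\qquad \|\nabla^2U_b\,e\|_2\le\|f_b\|_2.$$

Put $v=u_{\le k_b}-e$. Then $\mathcal D_bv=\mathbb E_{b-1}f$ does not depend on $x_{I_b}$. For $i\in I_b$, the field $\partial_iv$ is causal and supported in $I_b$, and (8) gives
$$\mathcal D_b(\partial_iv)=-(\nabla^2U_b\,v)_i.$$

Apply the definition of $\kappa_j$ to $\sum_{i\in I_b}g_i\partial_iv$, raise to the power $s_j$, and average over a standard Gaussian vector $g$. Since $\mathbb E|Ng|\ge c\|N\|_{\rm HS}$ for every matrix $N$,
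$$\|\nabla_{I_b}v\|_{s_j}\le C\kappa_j\|(\nabla^2U_b\,v)_{I_b}\|_2.$$

The law of $x_{I_b}$ given $x_{\le k_{b-1}}$ is log-concave with covariance at most $\rho_{b-1}^2I$. Apply (4) to $v_{I_b}$ under this law, and add back $e$. This gives

$$\|r_b/\rho_{b-1}\|_{s_j}\le C\kappa_j\big(\|f_b\|_2+\|(\nabla^2U_b\,u_{\le k_b})_{I_b}\|_2\big). \tag{17}$$

*Step 3: Summation over blocks.* Equation (10), with $g=P_i$, gives
$$(\nabla^2U_b\,u_{\le k_b})_{I_b}=\mathbb E_b(\nabla^2U\,u)_{I_b}-t_b,\qquad t_b=\operatorname{Cov}_b(f,P_{I_b}).$$
The squared norms of the first terms sum to at most $\|\nabla^2U\,u\|_2^2\le1$. By Proposition 4,
$$\|t\|_2^2=\mathbb E\Big[f\sum_bt_b\cdot(P_{I_b}-\mathbb E_bP_{I_b})\Big]\le C\log n\,\|t\|_2.$$
Also $\sum_b\|f_b\|_2^2\le1$. Combining these bounds with (16) and (17) yields
$$\Big(\sum_b\|\Delta_b\|_{s_{j+1}}^2\Big)^{1/2}\le CR^2\big(\sqrt B+\kappa_j\log n\big).$$

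For $1\le s\le2$, martingale differences satisfy the von Bahr–Esseen inequality $\mathbb E|\sum_b\Delta_b|^s\le2\sum_b\mathbb E|\Delta_b|^s$. The vector case follows from the scalar one by Gaussian projection. Passing from the $\ell^s$ norm to the $\ell^2$ norm over the blocks costs $B^{1/s-1/2}$. Since $u=\xi_0+\sum_b\Delta_b$, this proves (13). $\square$

Proposition 2 gives $\log R\le C(\log n)/q$, and $\log\log n\le\ell\le(\log n)/q^2$. The factor multiplying $\kappa_j$ in (13) is therefore at most $n^{C/q}$. After $M$ steps,
$$\kappa_M\le\sqrt B\,n^{CM/q}\le n^{C/\sqrt q}\le K.$$
Since $B^M\ge n$, we have proved the first assertion of the following theorem.

*Theorem 1:* Under the standing assumptions of this section, every causal field satisfies $\|u\|_{3/2}\le K\|\mathcal Du\|_2$. Consequently, every $g\in\mathcal P$ satisfies

$$\sqrt{\operatorname{Var}g}\le K\,\Big\|\Big(\sum_k(\mathbb E_k\partial_kg)^2\Big)^{1/2}\Big\|_3. \tag{18}$$

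For (18), solve $\mathcal Du=g-\mathbb Eg$ and apply Hölder's inequality to $\operatorname{Var}g=\sum_k\mathbb E[u_k\mathbb E_k\partial_kg]$. Unlike (4), inequality (18) involves only the part of the gradient that can be predicted when each sample arrives.

### D. Constructing the finite disturbance

Let $a$ be causal. By (6) and (11),
$$\mathcal D(a-La)=\sum_ka_k(P_k-\mathbb E_kP_k).$$
Theorem 1 and Proposition 4, with blocks of length one, give

$$\|La\|_{3/2}\le K\|a\|_2. \tag{19}$$

No derivative of $a$ appears, so (19) extends to all causal Borel fields in $L^2$ by density and Fatou's lemma. An attack changes the input law, and we next transfer (19) to the changed law.

*Proposition 6:* If $\pi\le H\mu$ is a probability measure and $a$ is a causal Borel field, then
$$\mathbb E_\pi|La|\le KH^{2/3}\|a\|_{L^4(\pi)}.$$

**Proof** Let $\lambda=d\pi/d\mu$ and $m_k=\min_{0\le i\le k}\mathbb E_i\lambda$. Then $0<m_k\le1$ holds $\pi$-almost surely. For $j\ge0$, define causal fields and events by
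$$a_k^{(j)}=a_k\mathbf 1\{2^{-j-1}<m_k\le2^{-j}\},\qquad \Omega_j=\{m_n\le2^{-j}\}.$$
Stopping the martingale $\mathbb E_k\lambda$ when it first falls to $2^{-j}$ or below shows that $\pi(\Omega_j)\le2^{-j}$. Both $a^{(j)}$ and $La^{(j)}$ vanish outside $\Omega_j$.

Since $\mathbb E_k\lambda>2^{-j-1}$ wherever $a_k^{(j)}\ne0$,
$$\|a^{(j)}\|_2^2\le2^{j+1}\mathbb E_\pi|a^{(j)}|^2\le2^{1+j/2}\|a\|_{L^4(\pi)}^2.$$
Also $\|\lambda\mathbf 1_{\Omega_j}\|_3\le H^{2/3}2^{-j/3}$. Hölder's inequality and (19) give
$$\mathbb E_\pi|La^{(j)}|\le CKH^{2/3}2^{-j/12}\|a\|_{L^4(\pi)}.$$
Sum over $j$. $\square$

We now drop the standing assumptions and state the main result.

*Theorem 2:* Let $\mu$ satisfy Assumption 1, and let $\nu_0,\nu_1\le H\mu$ be probability measures. For $X\sim\nu_0$, the feedback law (3) produces $\tilde X\sim\nu_1$ with

$$\mathbb E|\tilde X-X|\le H\sigma\exp\!\Big(C(\log n)^{3/4}\big(\log(e\beta\sigma^2\log n)\big)^{1/4}\Big). \tag{20}$$

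**Proof** If $\log n<4C_0\ell$, the trivial bound $2H\sigma\sqrt n$ implies (20) for large $C$. Assume otherwise.

Let $Z$ have the standard Gaussian law $\gamma$, whose density we also denote by $\gamma$. The pair $(X,\tilde X)$ has the law of $(\mathcal T_{\gamma,\nu_0}Z,\mathcal T_{\gamma,\nu_1}Z)$. By the triangle inequality, it suffices to compare $\Psi=\mathcal T_{\gamma,\mu}$ with $\mathcal T_{\gamma,\nu}$ for a single $\nu\le H\mu$.

Suppose first that $\mu$ is regular, with $\beta=1$, and that $\nu=\Psi_\#(g\gamma)$, where $g\le H$ is smooth and positive with bounded derivatives. Put
$$S=\mathcal T_{\gamma,g\gamma},\qquad S_t=(1-t)\mathrm{id}+tS,\qquad 0\le t\le1.$$
These maps are increasing triangular diffeomorphisms, and $\mathcal T_{\gamma,\nu}=\Psi\circ S$.

We use the classical Knothe computation. Triangularity gives $\det\nabla S_t\ge(\det\nabla S)^t$, and change of variables gives $\gamma(Sz)\det\nabla S\ge\gamma(z)/H$. Hence
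$$\gamma(S_tz)\det\nabla S_t(z)\ge\gamma(z)H^{-t}e^{t(1-t)|Sz-z|^2/2}.$$
The law $\pi_t$ of $X_t=\Psi(S_tZ)$ is therefore at most $H\mu$. Integrating at $t=1/2$ gives $\mathbb Ee^{|SZ-Z|^2/8}\le\sqrt H$, and so

$$\|S-\mathrm{id}\|_{L^8(\gamma)}\le C\sqrt{1+\log H}. \tag{21}$$

Let $\Phi,\phi$ be the standard normal distribution function and density, and write $z=\Psi^{-1}x$. Differentiating $F_k(\Psi z)=\Phi(z_k)$ shows that $\dot X_t=(La^t)(X_t)$, where
$$a_k^t(x)=c_k(x)\,(S-\mathrm{id})_k(S_t^{-1}z),\qquad c_k=\phi(z_k)/p_k.$$
The field $a^t$ is causal.

A one-dimensional log-concave law with distribution function $F$ and standard deviation $s$ has density at least $c\min(F,1-F)/s$ [14]. Thus
$$c_k\le C(1+|z_k|)(\operatorname{Var}_{k-1}x_k)^{1/2}.$$
By the Jensen and Borell inequalities, $\|c_k\|_r\le C\sigma r^2$ for $r\ge2$. Taking $r=8+\log n$ gives $\|\max_kc_k\|_8\le C\sigma\log^2n$. Together with (21), this yields
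$$\|a^t\|_{L^4(\pi_t)}\le C\sigma H^{1/8}\sqrt{1+\log H}\,\log^2n.$$
Apply Proposition 6 and integrate over $t$. Since $H^{2/3+1/8}\sqrt{1+\log H}\le CH$, we obtain $\mathbb E|X_1-X_0|\le H\sigma K$.

For general $\mu$, multiply its density by $e^{-|x|^2/j}$, normalize, and convolve with $N(0,I/j)$. The resulting laws $\mu_j$ converge to $\mu$ in total variation. For large $j$ they satisfy Assumption 1 with parameters $(2\beta,2\sigma)$, which increase $\ell$ by a factor of at most $4$. They are regular after rescaling: they are uniformly log-concave, and the higher derivatives of their potentials are multiples of cumulants of uniformly log-concave posteriors.

Reweight $\mu_j$ by $d\nu/d\mu$, normalize, and approximate this relative density in Gaussian coordinates by a smooth positive one. This gives laws $\nu_j\le2H\mu_j$ of the form already treated, converging to $\nu$ in total variation. Convergence of absolutely continuous laws $\pi_j\to\pi$ in total variation implies $\mathcal T_{\gamma,\pi_j}\to\mathcal T_{\gamma,\pi}$ in $\gamma$-measure [8]. Applying this to both sequences and using Fatou's lemma completes the proof. $\square$

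*Corollary 1:* Under Assumption 1, suppose a classifier assigns two labels on sets $A_0,A_1$, each of probability at least $\alpha$. Then a deterministic real-time attack moves $\mu$-almost every $x\in A_0$ into $A_1$, with
$$\mathbb E\big[\,|d|\ \big|\ x\in A_0\big]\le\sigma K/\alpha.$$
The perturbed input has law $\mu(\cdot\mid A_1)$. The same holds with $A_0=\mathbb R^n$.

**Proof** Take $\nu_i=\mu(\cdot\mid A_i)$ in Theorem 2. $\square$

No test applied to the received sequence alone can distinguish an attacked input from a natural input with the target label. If $\mu$ is the law of one true class and $A_1$ is the error set, the attack raises the error rate from $\alpha$ to one.

The scale $\sigma$ is optimal for every $\mu$ when $\sigma^2=\|\operatorname{Cov}\mu\|$. Indeed, the leading principal component has density at most $C/\sigma$. Thresholding it at its median forces perturbations of mean size at least $c\sigma$, even offline.

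## V. Examples

In both examples $n=2N$, and the input is $(Y_1,\dots,Y_N,W_1,\dots,W_N)$. The vectors $G,G'$ are independent standard Gaussians. Both classifiers have the form (1), with a shift register in the state. Attacks may be randomized.

### A. A logarithmic loss is unavoidable

Let $E_i,E_i'$ be independent standard exponential variables, and put
$$S_i=E_i+E_i',\qquad Y_i=S_i+G_i,\qquad W_i=E_i-E_i'+G_i'.$$
Assumption 1 holds with $\beta=1$ and $\sigma^2=3$. The label is the sign of $W_i$ at the index maximizing $Y_i$, so the two classes are equally likely. Applying (4) to the distance from a class shows that offline perturbations of mean size $O(1)$ reach it.

Consider a real-time attack, and let $r=o(\log N)$. The index $J$ selected after the attack depends only on $Y$ and the attacker's randomness. On the event $|d|\le r$, except with probability $o(1)$,
$$S_J\ge\max_iS_i-2\max_i|G_i|-2r\ge\tfrac12\log N.$$
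Given $S$, $G$ and the attacker's randomness, $E_J-E_J'$ is uniform on $[-S_J,S_J]$. Hence $W_J$ is symmetric with density at most $1/(2S_J)$. The probability that $|d|\le r$ and the label is positive is therefore at most $1/2+r/\log N+o(1)$.

By Markov's inequality, real-time attacks of mean size $o(\log n)$ gain nothing. Thus $K$ cannot be replaced by $o(\log n)$, whatever feedback law is used.

### B. Offline concentration is not sufficient

Let $Z$ be another standard Gaussian vector, let $\eta=1/(16\sqrt{\log N})$, and put
$$Y_i=|Z_i|+\eta G_i,\qquad W_i=Z_i+\eta G_i'.$$
This law has bounded covariance and satisfies $\nabla^2U\preceq C(\log n)I$. It is also a $2$-Lipschitz image of a Gaussian. Offline perturbations of mean size $O(1)$ therefore reach every class whose probability is bounded below.

Let $a(y)$ be $y-1$ clipped to $[0,1]$, and let $b(w)$ be $2w$ clipped to $[-1,1]$. Classify by the sign of $\sum_ia(Y_i)b(W_i)$. The signs $s_i=\operatorname{sign}Z_i$ are independent and uniform given $Y$. With probability $1-o(1)$, all the noise terms have magnitude at most $1/8$.

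On this event, suppose both coordinates with index $i$ are perturbed by at most $1/8$. If $a(\tilde Y_i)\ne0$, then $|Z_i|\ge3/4$, and hence $b(\tilde W_i)=s_i$. A perturbation of norm at most $r$ leaves at most $64r^2$ other indices. The score therefore changes by
$$\sum_i\big(a(\tilde Y_i)-a(Y_i)\big)s_i+O(r^2).$$

In real time, $\tilde Y$ is chosen without knowledge of the signs. Whenever $|\tilde Y-Y|\le r$, the displayed sum has conditional second moment at most $r^2$. The original score divided by $\sqrt N$ converges to a nondegenerate centered normal law. Consequently, attacks of mean size $o(n^{1/4})$ change the label with probability $o(1)$.

TABLE I
WORST-CASE MEAN PERTURBATION NEEDED TO REACH A CLASS OF CONSTANT PROBABILITY

| Input law | Offline | Real time |
|---|---|---|
| $\nabla^2U\succeq cI$ | $O(1)$ | $O(1)$ [8] |
| Assumption 1 with $\beta=1$, $\sigma^2=3$ | $O(1)$ [3] | between $c\log n$ and $n^{o(1)}$ |
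| $2$-Lipschitz image of a Gaussian | $O(1)$ | at least $cn^{1/4}$ |

## VI. Conclusion

For log-concave signals in white noise at a bounded signal-to-noise ratio, knowing the future reduces the worst-case size of an adversarial perturbation by at most a subpolynomial factor. This holds for every architecture and every training method. The factor can be unbounded, and it can be polynomial outside the log-concave class.

Several questions remain open. Our bound is asymptotic and concerns total energy, and we have not closed the gap between $\log n$ and $K$. Both the induction and Proposition 2 use the upper bound on $\nabla^2U$, so noiseless log-concave signals are not covered in general. We also make no running-time claim for evaluating (3). If the target's conditional laws are replaced by estimates defining a law $\hat\nu_1\le H\mu$, Theorem 2 still applies, and the success probability is $\hat\nu_1(A_1)$.

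## Appendix

**Proof of Proposition 2:** The cases $k=0,n$ are immediate. Otherwise write $x=(y,w)$ with $y=x_{\le k}$, and put $\Sigma=\operatorname{Cov}_k(w)$. We run Eldan's stochastic localization [15] in the past coordinates only, with trace-power potentials as in [15], [16].

Observe $\theta_t=ty+\mathcal B_t$, where $\mathcal B$ is an independent Brownian motion in $\mathbb R^k$. The posterior law is
$$\mu_t(dx)\propto e^{\theta_t\cdot y-t|y|^2/2}\mu(dx).$$
In this proof, a subscript $t$ refers to $\mu_t$ and a bar denotes its mean. Put $A_t=\|\operatorname{Cov}_t(y)\|$. The Prékopa and Brascamp–Lieb inequalities give $A_t\le1/t$.

Let $s$ be either block, $y$ or $w$. Define
$$Z_t=\operatorname{Cov}_t(s),\qquad \hat s=Z_t^{-1/2}(s-\bar s),\qquad G_j=\mathbb E_t[\hat s\hat s^T(y_j-\bar y_j)].$$
The filtering equation is $d\,\mathbb E_tg=\operatorname{Cov}_t(g,y)\cdot d\mathcal W_t$ for a Brownian motion $\mathcal W$. It gives
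$$dZ_t=\sum_jZ_t^{1/2}G_jZ_t^{1/2}\,d\mathcal W_{t,j}-\operatorname{Cov}_t(s,y)\operatorname{Cov}_t(y,s)\,dt.$$

Let $v_t=\|\sum_jG_j^2\|$, and let $r\ge2$ be an integer. In an eigenbasis of $Z_t$, with eigenvalues $\zeta_i$, the second-order Itô term for $\operatorname{tr}Z_t^r$ is
$$\frac r2\sum_{j,i,l}\sum_{a=1}^{r-1}\zeta_i^a\zeta_l^{r-a}(G_j)_{il}^2\le r^2v_t\operatorname{tr}Z_t^r.$$
Here we used symmetry and $\zeta_i^a\zeta_l^{r-a}+\zeta_l^a\zeta_i^{r-a}\le\zeta_i^r+\zeta_l^r$. The remaining drift is nonpositive. Hence

$$\exp\Big(-r^2\int_0^tv_{t'}\,dt'\Big)\operatorname{tr}Z_t^r \tag{22}$$

is a nonnegative supermartingale. We need two bounds on $v_t$.

*First bound.* For a unit vector $e$, put $\psi=e\cdot\hat s$ and $N=\mathbb E_t[\psi\,\hat s(y-\bar y)^T]$. Then $\|N\|_{\rm HS}^2=\sum_j|G_je|^2$. The vector $(\hat s,(y-\bar y)/\sqrt{A_t})$ is log-concave with covariance at most $2I$. By (4), applied on its affine support,
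$$\|N\|_{\rm HS}^2=\mathbb E_t[\psi\,\hat s^TN(y-\bar y)]
\le\operatorname{Var}_t\big(\hat s^TN(y-\bar y)\big)^{1/2}
\le C\sqrt{A_t}\,\|N\|_{\rm HS}.$$
Thus $v_t\le CA_t$ for either block.

*Second bound.* Take $s=w$, and put $Q=P_y-\mathbb E_tP_y$. Integration by parts in $y$ gives
$$tN=-\mathbb E_t[\psi\,\hat wQ^T].$$
The Hessian of the potential of $\mu_t$ dominates $\nabla^2U$. The Brascamp–Lieb inequality therefore gives $\operatorname{Cov}_t(Q)\preceq I$.

Apply (5) to $\psi$ in the coordinates $(\hat w,(y-\bar y)/\sqrt{A_t})$, and express the resulting field $z$ in the original coordinates. It satisfies
$$\mathbb E_t|(z\cdot\nabla)\hat w|^2\le C,\qquad
\mathbb E_t|\nabla^2U\,z|^2\le\mathbb E_t\nabla^2U(z,z)\le1.$$
Testing against $\hat w_iQ_j$ gives
$$-tN_{ij}=\mathbb E_t[(z\cdot\nabla\hat w_i)Q_j]+\mathbb E_t[\hat w_i(\nabla^2U\,z)_j].$$
Both $Q$ and $\hat w$ are centered with covariance at most $I$. Bessel's inequality bounds the Hilbert–Schmidt norm of each matrix on the right by $C$. Hence $v_t\le C/t^2$ when $s=w$.

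*The moment estimate.* Set
$$r=\lceil3\log^2n\rceil,\qquad t_0=(r\sigma)^{-2},\qquad \tau=\inf\{t:A_t\ge3\sigma^2\}.$$
Stop (22), for $s=y$, at $t_0\wedge\tau$. The first bound gives $\Pr(\tau\le t_0)\le Cn3^{-r}$.

On the event $\tau>t_0$, the two bounds for $s=w$ give
$$\int_0^\infty v_t\,dt\le C\Big(\sigma^2t_0+\int_{t_0}^1\frac{dt}t+\int_1^\infty\frac{dt}{t^2}\Big)\le C\ell.$$
Since $\theta_t/t\to y$, martingale convergence gives $\operatorname{Cov}_t(w)\to\Sigma$ almost surely. Using (22) with exponent $q$ and Fatou's lemma,
$$\mathbb E\big[\|\Sigma\|^q\mathbf 1_{\tau>t_0}\big]\le n\sigma^{2q}e^{Cq^2\ell}.$$

Finally, the Jensen and Borell inequalities give
$$\mathbb E\|\Sigma\|^{2q}\le\mathbb E|x-\mathbb Ex|^{4q}\le(Cq^2n\sigma^2)^{2q}.$$
Because $r\ge(2q+1)\log n$, Cauchy–Schwarz bounds the contribution of $\{\tau\le t_0\}$ by $(Cq^2\sigma^2)^q$. Taking $q$th roots and using $\rho_k\le1+\|\Sigma\|$ proves the proposition. $\square$
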